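\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\NN{\mathbb N}
\def\RR{\mathbb R}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Learning Ability of Interpolating Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network can fit noisy data exactly and still predict well. Zhou and Huo proved that every deep convolutional neural network (DCNN) can be deepened into one that interpolates a given sample and satisfies the same error bound. This paper gives a short, self-contained proof of their theorem. A block of zeros lets one extra number travel through the filters of the given network, and a running sum then supplies all the neurons needed for interpolation. The filters need not be dilated, and no hidden layer is replicated. As a result, the added depth is governed by the sum of the sample size and the width instead of their product. We also derive the learning rate of Zhou and Huo for interpolating DCNNs without any capacity estimate or concentration inequality.
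\end{abstract}

\end{frontmatter}

\section{Introduction}

Large neural networks are often trained until they fit their data exactly, and they often predict well nevertheless. This phenomenon, called benign overfitting, has been analyzed in detail for linear regression \cite{BLLT}. For fully-connected ReLU networks, good interpolators can be built by correcting a good predictor on tiny neighborhoods of the sample points \cite{MS, LWZ}.

Such a correction is harder to implement in a deep convolutional neural network (DCNN) with one channel. All neurons of a layer share one filter, so the correction cannot simply be computed by an independent subnetwork. Zhou and Huo \cite{ZH} overcame this obstacle. Their Theorem 1 turns any ``teacher'' DCNN into a deeper ``student'' DCNN that interpolates the data and keeps the teacher's error bound. Their Theorem 3 deduces a learning rate for interpolating DCNNs. The construction dilates the teacher's filters, runs the teacher on the even coordinates, and carries a linear feature $\xi\cdot x$ in an odd one. For a sample of size $n$, it then makes at least $3n$ copies of the whole hidden layer in order to obtain $3n$ copies of this feature.

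The main contribution of this paper is a simpler proof of these two theorems. The proof of the first rests on two observations.
\begin{enumerate}
\item A filter of length $S$ cannot reach across $S$ zeros. Hence a number placed in front of $S$ zeros passes through the teacher's own filters without disturbing the teacher.
\item The feature $\xi\cdot x$ never has to be isolated. For generic $\xi$, the \emph{sum of all neurons} in the hidden layer separates points equally well. The filter $(1,\ldots,1)$ produces as many copies of this sum as we wish, preceded by partial sums from which the teacher can be read off.
\end{enumerate}
For the learning rate, we observe that the student is large enough to contain a shallow network that approximates and interpolates at once.

Section \ref{formulation} fixes the notation, and Section \ref{results} states the results. The deepening theorem is proved in Section \ref{deepening} and the learning rate in Section \ref{rates}. Section \ref{discussion} compares the argument with earlier work.

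\section{Problem Formulation}\label{formulation}

We recall the networks (Subsection \ref{networks}) and the regression model (Subsection \ref{data}) considered in \cite{ZH}.

\subsection{Deep Convolutional Neural Networks and Their Hypothesis Spaces}\label{networks}

A filter of length $s$ is a real vector $w=(w_0,\ldots,w_s)$. We identify filters and vectors with their extensions by zeros, and we usually omit trailing zeros. The convolution of $w$ with $v=(v_1,\ldots,v_q)$ is the vector $w*v\in\RR^{q+s}$ with entries
$$(w*v)_i=\sum_{k=1}^q w_{i-k}v_k.$$
It corresponds to multiplying the polynomials $\sum_k w_kz^k$ and $\sum_k v_kz^k$.

Let $\sigma(t)=\max\{t,0\}$ act componentwise. A DCNN of depth $J$ and filter length $s$ is given by $h^{(0)}(x)=x\in\RR^d$ and
\begin{equation}\label{layer}
h^{(j)}(x)=\sigma\bigl(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\bigr),\qquad j=1,\ldots,J,
\end{equation}
with filters $w^{(j)}$ of length $s$ and bias vectors $b^{(j)}$. Its output functions are $c\cdot h^{(J)}(x)+a$, where $c$ is a vector and $a\in\RR$. The hypothesis space $\mathcal H_{J,s}$ consists of the output functions of all such networks. We call a bias vector \emph{flat} if all its entries are equal.

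In a DCNN \emph{downsampled at layer $J_1$}, the convolution in that layer is followed by the map $\mathcal D_d v=(v_d,v_{2d},v_{3d},\ldots)$ before the bias is subtracted. The width of layer $j\ge J_1$ is then
\begin{equation}\label{width}
d_j=1+\lfloor J_1s/d\rfloor+(j-J_1)s.
\end{equation}

\subsection{Data and Regression Function}\label{data}

Let $\Omega\subset\RR^d$ be compact, and let $\{(x^i,y^i)\}_{i=1}^n$ be independent draws from a distribution $\rho$ on $\Omega\times[-M,M]$. Write $\rho_\Omega$ for the marginal on $\Omega$, $\|\cdot\|_2$ for the norm of $L^2(\rho_\Omega)$, and $f_\rho(x)=\mathbb E[y|x]$ for the regression function. The truncation of a function $f$ is $\pi_Mf=\max\{-M,\min\{f,M\}\}$.

As in \cite{ZH}, we assume that $\rho_\Omega(\{x\})=0$ for every $x\in\Omega$. The inputs $x^1,\ldots,x^n$ are then distinct almost surely. \emph{All results below hold for every sample with distinct inputs.}

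We denote by $\mathcal H_{int,J,s}$ the set of output functions $f$ of DCNNs of depth $J$ and filter length $s$, downsampled at layer $J_1$, such that $f(x^i)=y^i$ for $i=1,\ldots,n$.

\section{Main Results}\label{results}

Our first result says that interpolating students approximate $f_\rho$ at least as well as their teachers do.

\begin{theorem}\label{main}
Let $S,J_1,J_2,J_3\in\NN$, and let $s\ge S$ be even. Put $J=J_1+J_2+J_3$ and $K=d_{J_1+J_2}$. If
\begin{equation}\label{sizes}
J_1s\ge d(d+S+1)\qquad\text{and}\qquad J_3s\ge K+3n,
\end{equation}
then
\begin{equation}\label{mainbound}
\inf_{f\in\mathcal H_{int,J,s}}\|\pi_Mf-f_\rho\|_2\le\inf_{f\in\mathcal H_{J_2,S}}\|\pi_Mf-f_\rho\|_2 .
\end{equation}
It suffices to use students with at most $J_1(s+2)+J_2+J_3+6n$ free parameters in addition to those of a teacher.
\end{theorem}

The architecture of \cite{ZH} satisfies (\ref{sizes}). We therefore obtain their deepening theorem, for every admissible $N$.

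\begin{corollary}[Theorem 1 of \cite{ZH}]\label{cor1}
Let $d\ge2$, $1\le S\le d/2$, $s=2S$, $J_2\in\NN$, and let $N\ge3n$ be odd. Put
$$J_1=\Bigl\lceil\frac{2d^2}{s-1}\Bigr\rceil,\qquad J_3=\Bigl\lceil\frac{(N-1)d_{J_1+J_2}}{s}\Bigr\rceil,\qquad J=J_1+J_2+J_3.$$
If $\inf_{f\in\mathcal H_{J_2,S}}\|\pi_Mf-f_\rho\|_2<E_{J_2}$, then $\|\pi_Mf-f_\rho\|_2<E_{J_2}$ for some $f\in\mathcal H_{int,J,s}$ with at most $d_J+J_1(s+2)+3$ additional free parameters.
\end{corollary}

Theorem \ref{main} also allows much smaller students. For fixed $d$ and $s$, a teacher of depth $\lceil n^\alpha\rceil$ with $0<\alpha\le1$ has a student of depth $\mathcal O(n)$, whereas the depth in Corollary \ref{cor1} is at least of order $n^{1+\alpha}$.

Our second result concerns rates. Let $\widehat F$ be the unitary Fourier transform of $F$, and let $|\cdot|$ be the Euclidean norm. The Sobolev space $W_2^r(\RR^d)$ carries the norm $\|F\|_{W_2^r}=\bigl(\int(1+|\omega|^2)^r|\widehat F(\omega)|^2d\omega\bigr)^{1/2}$. Its elements are taken to be real-valued and, for $r>d/2$, continuous. Put $R=\max_{x\in\Omega}|x|$.

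\begin{theorem}\label{rate}
Let $s\ge2$ be even, $m\in\NN$, $J_1s\ge d^2$, and $(J-J_1)s\ge(3n+2m)d$. For every $F\in W_2^r(\RR^d)$ with $r\ge(d+3)/2$,
$$\inf_{f\in\mathcal H_{int,J,s}}\|\pi_Mf-f_\rho\|_2\le\|F-f_\rho\|_2+\frac{2R\|F\|_{W_2^r}}{\sqrt m}.$$
It suffices to use networks whose biases are flat in all layers but the last.
\end{theorem}

This contains the learning rate of \cite{ZH} for interpolating DCNNs.

\begin{corollary}[Theorem 3 of \cite{ZH}]\label{cor2}
Let $\Omega\subseteq[-1,1]^d$ and $f_\rho=F|_\Omega$, where $F\in W_2^r(\RR^d)$ and $r>2+d/2$. Let $n\ge3$, $0<\alpha<1/2$, and let $s$ be even with $4\le s\le d$. Put
$$J_1=\Bigl\lceil\frac{2d^2}{s-1}\Bigr\rceil,\quad J_2=\lceil n^\alpha\rceil,\quad J_3=\Bigl\lceil\frac{4n(d_{J_1}+sJ_2)}{s}\Bigr\rceil,\quad J=J_1+J_2+J_3.$$
Then, almost surely, for all $0<\delta<1$ and every constant $C\ge\|F\|_{W_2^r}^2$,
\begin{align*}
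\inf_{f\in\mathcal H_{int,J,s}}\|\pi_Mf-f_\rho\|_2^2&\le\frac{2Cd}{n}\\
&<\max\{8M^2+1,6C+1\}\,d(\log d)\Bigl(1+\frac{\log(2/\delta)}{\sqrt n}\Bigr)\frac{(\log n)^2}{n^{\min\{1-2\alpha,\alpha\}}}.
\end{align*}
The networks used have $\mathcal O(n^{1+\alpha})$ free parameters.
\end{corollary}

The constant $C_{M,r,f_\rho}$ of \cite[Section 5.3]{ZH} is an admissible $C$. It exceeds $c^2\|F\|_{W_2^r}^2$, where $c$ is the absolute constant of an upper bound and may be taken to be at least $1$.

\section{Achieving Interpolation by a Gap and a Running Sum}\label{deepening}

We begin with an outline. Let $H^{(j)}$ denote the hidden layers of the teacher, and let $0_S$ be a block of $S$ zeros. Up to additive constants, the student computes
$$x\ \longmapsto\ (\xi\cdot x,\,0_S,\,x)\ \longmapsto\ \bigl(\lambda\,\xi\cdot x,\,0_S,\,H^{(J_2)}(x)\bigr)\ \longmapsto\ \bigl(\text{partial sums},\,g(x),\ldots,g(x),\ldots\bigr),$$
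where $\lambda\ne0$ and $g$ is the sum of the entries of the third vector. The last activation turns the copies of $g$ into narrow hat functions, which correct the teacher at the sample points.

Two supporting lemmas are needed. The first says that several short filters can act as one long filter. It is due to D.-X. Zhou \cite{Zhou1, Zhou2}, and the version with flat biases appears in \cite{HLLZ}.

\begin{lemma}\label{long}
Let $s\ge2$ be even, let $W$ be a filter of length at most $Ls$, and let $h:\Omega\to\RR^q$ be bounded. With $L$ layers of filter length $s$, one can map $h$ to either of the following:
\begin{enumerate}
\item[(i)] $W*h+\kappa$ for some constant vector $\kappa$, using flat biases;
\item[(ii)] $\sigma(W*h-b)$ for any prescribed $b$, using flat biases in all layers but the last.
\end{enumerate}
If the last layer is downsampled, (i) holds with $\mathcal D_d(W*h)$ in place of $W*h$.
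\end{lemma}

\begin{proof}
By the fundamental theorem of algebra, $\sum_kW_kz^k$ is a product of $Ls/2$ real polynomials of degree at most $2$. Grouping them $s/2$ at a time gives $W=w^{(L)}*\cdots*w^{(1)}$ with filters of length $s$. In each layer in turn, take the bias $-(B,\ldots,B)$ with $B$ so large that the argument of $\sigma$ is nonnegative on $\Omega$. Then $\sigma$ acts as the identity, which gives (i), with or without downsampling. Adding $\kappa+b$ to the last bias gives (ii).
\end{proof}

A long filter can compute any list of linear forms \cite{Zhou1}. Given $\eta_1,\ldots,\eta_p\in\RR^d$, define a filter of length $pd-1$ by $W_{id-k}=(\eta_i)_k$ for $1\le i\le p$ and $1\le k\le d$. By the definition of convolution,
\begin{equation}\label{stack}
\mathcal D_d(W*x)=(\eta_1\cdot x,\ldots,\eta_p\cdot x),\qquad x\in\RR^d.
\end{equation}

The second lemma says that any continuous function, tilted by a generic linear one, can serve as the argument of the hats. The case $G=0$ is the one used in \cite{ZH}. Let
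$$\phi_\epsilon(t)=\frac{\sigma(t+\epsilon)-2\sigma(t)+\sigma(t-\epsilon)}{\epsilon}=\max\Bigl\{1-\frac{|t|}{\epsilon},0\Bigr\},\qquad\epsilon>0.$$

\begin{lemma}\label{hats}
Let $f^*$ and $G$ be continuous on $\Omega$, and let $\lambda\ne0$. There is $\xi\in\RR^d$ such that, with $g(x)=G(x)+\lambda\,\xi\cdot x$, the functions
\begin{equation}\label{interpolator}
f_\epsilon(x)=f^*(x)+\sum_{i=1}^n\bigl(y^i-f^*(x^i)\bigr)\,\phi_\epsilon\bigl(g(x)-g(x^i)\bigr)
\end{equation}
interpolate the sample for all small $\epsilon>0$ and converge to $f^*$ $\rho_\Omega$-almost everywhere as $\epsilon\to0$. In particular, $\|\pi_Mf_\epsilon-f_\rho\|_2\to\|\pi_Mf^*-f_\rho\|_2$.
\end{lemma}

\begin{proof}
For $x\ne x^i$, the vectors $\xi$ with $g(x)=g(x^i)$ form an affine hyperplane, which is Lebesgue null. Since $\rho_\Omega(\{x^i\})=0$, Fubini's theorem shows that, for almost every $\xi$, each of the $n$ level sets $\{x:g(x)=g(x^i)\}$ is $\rho_\Omega$-null. Avoiding finitely many further hyperplanes, we can also make $g(x^1),\ldots,g(x^n)$ distinct.

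Then $f_\epsilon(x^i)=y^i$ once $\epsilon$ is smaller than all gaps between these values. At any $x$ outside the $n$ level sets, $f_\epsilon(x)=f^*(x)$ for all small $\epsilon$. The last assertion follows by bounded convergence.
\end{proof}

Now assume (\ref{sizes}). Fix a teacher $f^*=c\cdot H^{(J_2)}+a\in\mathcal H_{J_2,S}$ with filters $w^{(j)}$, biases $b^{(j)}$, and $H^{(0)}(x)=x$. Suppose for the moment that
\begin{equation}\label{lambda}
\lambda:=\prod_{j=1}^{J_2}w^{(j)}_0\ne0.
\end{equation}
Let $G(x)$ be the sum of the entries of $H^{(J_2)}(x)$, and take $\xi$, $g$ and $f_\epsilon$ from Lemma \ref{hats}. We construct a student with layers $h^{(j)}$ and output $f_\epsilon$.

\subsection{The First Step: Opening a gap}

Apply (\ref{stack}) to the list consisting of $\xi$, then $S$ zero vectors, then the standard basis of $\RR^d$. The resulting filter has length less than $d(d+S+1)\le J_1s$. By Lemma \ref{long}(i), $J_1$ layers, the last one downsampled, produce
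\begin{equation}\label{step1}
h^{(J_1)}(x)=(\xi\cdot x,\,0_S,\,x)+\kappa
\end{equation}
with a constant vector $\kappa$.

\subsection{The Second Step: Running the teacher behind the gap}

\begin{proposition}\label{gap}
With the teacher's filters and suitable biases, the next $J_2$ layers produce
$$h^{(J_1+J_2)}(x)=\bigl(\lambda\,\xi\cdot x+\gamma,\ 0_S,\ H^{(J_2)}(x)\bigr)$$
for some constant $\gamma$.
\end{proposition}

\begin{proof}
For a filter $w$ of length $S$, a number $u$ and a vector $v$, we have
$$w*(u,\,0_S,\,v)=(w_0u,\ w_1u,\ldots,w_Su,\ w*v).$$
If $B\ge\max_k|w_ku|$, subtracting the bias $(-B,\ B,\ldots,B,\ b)$, with $S$ middle entries $B$, and applying $\sigma$ gives
$$\bigl(w_0u+B,\ 0_S,\ \sigma(w*v-b)\bigr).$$
Starting from $(u,v)=(\xi\cdot x,x)$, do this with $(w,b)=(w^{(j)},b^{(j)})$ for $j=1,\ldots,J_2$, each time choosing a constant $B$ that works on all of $\Omega$. The vector $\kappa$ in (\ref{step1}) is canceled by adding $w^{(1)}*\kappa$ to the first of these biases.
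\end{proof}

\subsection{The Third Step: Taking a running sum}

\begin{proposition}\label{sum}
For every $\epsilon>0$, the last $J_3$ layers can be chosen so that $f_\epsilon$ is an output function of the student.
\end{proposition}

\begin{proof}
The vector $v=h^{(J_1+J_2)}(x)\in\RR^K$ has nonnegative entries, and their sum is $g(x)+\gamma$. Let $W$ be the filter consisting of $K+3n$ ones. Then
$$(W*v)_i=\begin{cases}v_1+\cdots+v_i,&1\le i\le K,\\ g(x)+\gamma,&K<i\le K+3n.\end{cases}$$
Since $J_3s\ge K+3n$, Lemma \ref{long}(ii) gives $h^{(J)}(x)=\sigma(W*v-b)$ for any $b$ we choose. Let $b_{K+1},\ldots,b_{K+3n}$ be the numbers $\gamma+g(x^\ell)+\tau\epsilon$ with $1\le\ell\le n$ and $\tau\in\{-1,0,1\}$, and let the other entries of $b$ vanish.

The first $K$ neurons are then the partial sums of $v$. Their differences recover $v$, so $f^*$ is an affine combination of them. The next $3n$ neurons are $\sigma\bigl(g(x)-g(x^\ell)-\tau\epsilon\bigr)$, and each hat in (\ref{interpolator}) is a linear combination of three of these.
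\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor1}}

\begin{proof}[Proof of Theorem \ref{main}]
For a teacher satisfying (\ref{lambda}), Proposition \ref{sum} and Lemma \ref{hats} show that $f_\epsilon\in\mathcal H_{int,J,s}$ for small $\epsilon$. Letting $\epsilon\to0$, we see that the left side of (\ref{mainbound}) is at most $\|\pi_Mf^*-f_\rho\|_2$. This error depends continuously on the teacher's filters, by bounded convergence, and filters satisfying (\ref{lambda}) are dense. Hence (\ref{mainbound}) holds.

We count the new parameters. The first step uses $s+1$ filter entries and one bias constant per layer. The other two steps use one constant $B$ per layer, $3n$ thresholds and $3n$ outer coefficients. The filters of the third step are fixed by $K$, $n$, $s$ and $J_3$. Every remaining entry is computed from these numbers and the teacher's parameters. The total is at most $J_1(s+2)+J_2+J_3+6n$.
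\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Since $S+1\le d$, we have $J_1s\ge2d^2\ge d(d+S+1)$. By (\ref{width}), $K\ge2d+1+J_2s\ge7$, so $J_3s\ge(N-1)K\ge2nK\ge K+3n$. Thus Theorem \ref{main} applies. Moreover, $J_2\le K$, $J_3\le J_3s/2$ and $6n\le nK\le J_3s/2$. Therefore $J_2+J_3+6n\le K+J_3s=d_J$, which gives the parameter bound.
\end{proof}

\section{Learning Rates of Interpolating DCNNs}\label{rates}

To prove Theorem \ref{rate}, we approximate $F$ by a shallow network (Subsection \ref{shallow}). We then add the hats and place the result inside a DCNN (Subsection \ref{rateproof}). By a shallow network with $p$ neurons we mean a function $a+\sum_{k=1}^pc_k\sigma(\eta_k\cdot x-t_k)$.

\subsection{Estimating the approximation error}\label{shallow}

The next lemma is Barron's estimate \cite{Barron}, which rests on Maurey's sampling argument. We include a proof.

\begin{lemma}\label{barron}
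Let $F\in W_2^r(\RR^d)$ with $r\ge(d+3)/2$. The infimum of $\|f^*-F\|_2$ over shallow networks $f^*$ with $2m$ neurons is at most $2R\|F\|_{W_2^r}/\sqrt m$.
\end{lemma}

\begin{proof}
We may assume $F\ne0$. Write $\widehat F=|\widehat F|e^{i\theta}$ and $d\mu=(2\pi)^{-d/2}|\widehat F|\,d\omega$. Since
$$\int_{\RR^d}(1+|\omega|^2)^{-(d+1)/2}d\omega=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}\le(2\pi)^d,$$
the Cauchy--Schwarz inequality shows that $\mu$ is finite and $V:=\int|\omega|\,d\mu\le\|F\|_{W_2^r}$. Fourier inversion gives $F(x)=\int\cos(\omega\cdot x+\theta(\omega))\,d\mu$. For $|x|\le R$,
$$\cos(\omega\cdot x+\theta)=\cos(\theta-R|\omega|)-|\omega|\int_{-R}^R\sin(|\omega|t+\theta)\,\mathbf 1\{\omega\cdot x>|\omega|t\}\,dt.$$
Hence $F(x)=a+\mathbb E\,Z(x)$ on $\Omega$, where $a$ is a constant,
$$Z(x)=-2RV\sin\bigl(|\omega|t+\theta(\omega)\bigr)\,\mathbf 1\{\omega\cdot x>|\omega|t\},$$
and $(\omega,t)$ has distribution $|\omega|\,d\mu\,dt/(2RV)$ on $\RR^d\times[-R,R]$.

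Let $Z_1,\ldots,Z_m$ be independent copies of $Z$. As $|Z|\le2RV$,
$$\mathbb E\,\Bigl\|a+\frac1m\sum_{k=1}^mZ_k-F\Bigr\|_2^2=\frac1m\int_\Omega\operatorname{Var}Z(x)\,d\rho_\Omega\le\frac{4R^2V^2}{m},$$
so some realization satisfies this bound. Finally, $\mathbf 1\{u>0\}$ is the bounded pointwise limit of $\sigma(\Lambda u)-\sigma(\Lambda u-1)$ as $\Lambda\to\infty$. Each $Z_k$ is therefore an $L^2(\rho_\Omega)$ limit of networks with two neurons.
\end{proof}

\subsection{Proofs of Theorem \ref{rate} and Corollary \ref{cor2}}\label{rateproof}

\begin{proof}[Proof of Theorem \ref{rate}]
We first show that every shallow network with $p=2m+3n$ neurons is an output function of the given architecture. By (\ref{stack}) for the standard basis and Lemma \ref{long}(i), the first $J_1$ layers can produce $x+\kappa$, where $x$ is padded with zeros. Let $W$ be the filter in (\ref{stack}) for $\eta_1,\ldots,\eta_p$. Its length is less than $pd\le(J-J_1)s$. Apply Lemma \ref{long}(ii) with $b_{kd}=(W*\kappa)_{kd}+t_k$ for $k=1,\ldots,p$. Then neuron $kd$ of the last layer equals $\sigma(\eta_k\cdot x-t_k)$, and all earlier biases are flat.

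Now let $f^*$ be a shallow network with $2m$ neurons, and apply Lemma \ref{hats} with $G=0$ and $\lambda=1$. The function $f_\epsilon$ is a shallow network with $p$ neurons, so it belongs to $\mathcal H_{int,J,s}$ for small $\epsilon$. Letting $\epsilon\to0$ and using $|f_\rho|\le M$, we obtain
$$\inf_{f\in\mathcal H_{int,J,s}}\|\pi_Mf-f_\rho\|_2\le\|\pi_Mf^*-f_\rho\|_2\le\|f^*-F\|_2+\|F-f_\rho\|_2.$$
Lemma \ref{barron} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Here $J_1s\ge2d^2$, so $d_{J_1}\ge2d$ and $J_3s\ge8nd$. Theorem \ref{rate} applies with $m=2n$ and $R\le\sqrt d$, and it gives the first inequality. The second holds because $\log d>1$, $\log n>1$ and $\min\{1-2\alpha,\alpha\}<1$. Since all biases but the last are flat, the number of parameters is at most $J(s+2)+2d_J=\mathcal O(n^{1+\alpha})$.
\end{proof}

\section{Related Work, Discussions, and Conclusions}\label{discussion}

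The closest earlier work is \cite{ZH}, which contains the only previous proof of Corollaries \ref{cor1} and \ref{cor2} that we know. From it we take the division into three groups of layers, the generic linear feature in the first coordinate, the use of large biases to erase entries, the hat functions, and the reduction to (\ref{lambda}). Correcting a predictor on a set of small measure appears earlier in \cite{MS, LWZ}. As noted above, Lemma \ref{long} and (\ref{stack}) come from \cite{Zhou1, Zhou2, HLLZ}, and Lemma \ref{barron} from \cite{Barron}.

The new ingredients are the gap and the running sum, together with the freedom to choose $G$ in Lemma \ref{hats}. The gap replaces the dilated filters of \cite[Proposition 3]{ZH} and the separate treatment there of the first, even and odd coordinates. The running sum replaces the replication of the hidden layer in \cite[Proposition 4]{ZH}. These changes also explain why Theorem \ref{main} is stronger. It allows any even $s\ge S$ instead of $s=2S$, and it needs $J_3s\ge K+3n$ instead of $J_3s\ge(3n-1)K$.

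In \cite{ZH}, Corollary \ref{cor2} is deduced from a separate result on empirical risk minimization over underparameterized DCNNs, their Theorem 2. That result uses pseudo-dimension, covering numbers and concentration inequalities. We neither use nor reprove it; see \cite{YFZ, WL} for later rates with related architectures. It can be avoided because Corollary \ref{cor2} asserts only that a good interpolator exists, so the interpolator may depend on $f_\rho$. For the same reason, our bound $2Cd/n$ is not a rate for a learning algorithm. If a teacher trained on the sample is wanted, the construction of Section \ref{deepening} applies to it unchanged.

Two conventions of \cite{ZH} deserve comment. First, the hypothesis space is written there with the symbol ``span'' but is treated as the set of outputs of single networks, as we have done. If sums of several networks are allowed, (\ref{mainbound}) still holds. One applies the construction to each summand, with labels $y^i$ for the first and labels $0$ for the others, and adds the results.

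Second, Definitions 1 and 2 of \cite{ZH} allow arbitrary biases, but the text also asks that all biases except the last be ``identical-in-middle.'' Flat biases have this form, so Theorem \ref{rate} and Corollary \ref{cor2} comply. In the $J_2$ layers that carry the teacher, neither the student of \cite[Proposition 3]{ZH} nor ours has this form in general. Theorem 1 of \cite{ZH}, which asks only for \emph{some} odd $N\ge3n$, remains true if the form is imposed there too. Indeed, $C_c^\infty(\RR^d)$ is dense in $L^2(\rho_\Omega)$, so we can choose $F$ and $m$ that make the bound of Theorem \ref{rate} smaller than $E_{J_2}$, and then take $N$ large. Beyond its first $J_1$ layers, the resulting network is determined by the $(d+2)(2m+3n)+1$ parameters of a shallow network and by $J-J_1\le d_J/2$ bias constants. The parameter bound therefore also holds for large $N$.

\end{document}
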